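# Optimal complexity of Goldstein second-order stationarity for nonconvex optimization with Hölder continuous Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a nonconvex function whose Hessian is Hölder continuous with exponent $\nu\in(0,1]$ and modulus $H_\nu$. The goal is a Goldstein second-order stationary point: its gradient has norm at most $\epsilon_g$, and no direction has curvature below $-\epsilon_H$ throughout the surrounding ball of radius $\delta$. For initial gap $\Delta$ and $\delta\ge(\epsilon_H/H_\nu)^{1/\nu}$, we show that the randomized second-order oracle complexity in high dimension is
$$\Delta H_\nu^{1/(1+\nu)}\min\{\epsilon_g,\epsilon_H\delta\}^{-(2+\nu)/(1+\nu)},$$
up to the logarithm of the dimension and an arbitrarily small power of $H_\nu\delta^\nu/\epsilon_H$. Thus the exponent $(2+\nu)/\nu$ of pointwise second-order stationarity falls to that of first-order stationarity. For a Lipschitz Hessian it falls from $3$ to $3/2$. The upper bound is attained without knowledge of $\nu$, $H_\nu$ or $\Delta$. It rests on a dimension-free substitute for bisection, which locates a point where a function fails to be superharmonic.

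## 1 Introduction

We are concerned with the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is nonconvex and $\nabla^2f$ is Hölder continuous (see Assumption 1). We ask how many evaluations of $(f,\nabla f,\nabla^2f)$ are needed to escape its saddle points.

When $\nabla^2f$ is Lipschitz continuous, cubic regularization [15], Newton-CG [17] and trust-region methods [4] find a point with $\|\nabla f(x)\|\le\epsilon_g$ and $\nabla^2f(x)\succeq-\epsilon_HI$ in $\mathcal O(\epsilon_g^{-3/2}+\epsilon_H^{-3})$ iterations. For the Hölder case, first-order guarantees appear in [8, 19]. He, Huang and Lu [11] gave a parameter-free Newton-CG method that meets both conditions in
$$\mathcal O\big(H_\nu^{1/(1+\nu)}\epsilon_g^{-(2+\nu)/(1+\nu)}+H_\nu^{2/\nu}\epsilon_H^{-(2+\nu)/\nu}\big)\tag{2}$$
iterations. The first exponent in (2) never exceeds $2$, but the second is unbounded. It equals $9$ at $\nu=1/4$, a value used in their experiments. The cause is that curvature $-\epsilon_H$ at a point is only guaranteed to persist over a distance of order $(\epsilon_H/H_\nu)^{1/\nu}$.

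It is natural to ask instead for the cost of excluding negative curvature that persists over a prescribed distance $\delta$. Following Goldstein [7], Guan and So [9] introduced the conditions
$$\|\nabla f(x)\|\le\epsilon_g,\qquad \min_{\|\xi\|=1}\ \max_{\|y-x\|\le\delta}\ \xi^T\nabla^2f(y)\xi\ge-\epsilon_H,\tag{3}$$
written here for $C^2$ functions. We call such an $x$ an *$(\epsilon_g,\epsilon_H,\delta)$-SOSP*. For functions with Lipschitz gradient, they ruled out dimension-free deterministic algorithms [9]. They also gave a randomized smoothing method whose complexity is polynomial in $n$ [10]. Lei et al. [13] developed a zeroth-order method based on Gaussian smoothing. For Hölder or Lipschitz Hessians, we know of no earlier nearly dimension-free bound for (3) that improves on (2).

Our contributions are the following.

- We give a parameter-free method for (3) whose exponent in $\epsilon_H$ is arbitrarily close to $(2+\nu)/(1+\nu)$, with a single factor $\ln n$ (Theorem 2). It also returns points within distance $\delta$ of its output whose average Hessian is at least $-\epsilon_HI$.
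- We prove a lower bound with that exponent for all randomized algorithms, even those given derivatives of every order (Theorem 3).
- We show that a violation of the Gaussian mean value inequality can be localized to resolution $\omega$ with $\omega^{-o(1)}$ function values, in any dimension (Theorem 1).

The last result is the main new tool. Methods for first-order Goldstein stationarity repeatedly either decrease $f$ or improve a convex combination of gradients [20, 6, 5]. For smooth functions, bisection on a segment finds the next gradient [12]. We follow this pattern and combine Hessians by matrix multiplicative weights [1]. The next Hessian must then be nearly nonnegative against a whole covariance matrix. Points with this property may be too rare to find by sampling, and there is no segment to bisect. Theorem 1 finds them.

Section 2 fixes notation and assumptions. Sections 3, 4 and 5 present the search procedure, the method and the lower bound. Section 6 contains the proofs.

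## 2 Notation and assumptions

We take $n\ge2$ and write $\|\cdot\|$ for Euclidean and operator norms. For a random variable, $\|\cdot\|_p$ is its $L^p$ norm. We set $\langle A,B\rangle=\operatorname{tr}(AB)$, $s_\pm=\max\{\pm s,0\}$, and
$$\operatorname{cl}(s)=\max\{-1,\min\{1,s\}\},\qquad D_v(y,w)=v(y+w)+v(y-w)-2v(y).$$
An oracle call returns $f$, $\nabla f$ and $\nabla^2f$ at one point. Ties in minimization are broken by a fixed Borel rule.

**Assumption 1.** (a) $f(x^0)-\inf f\le\Delta$ at the starting point $x^0$.

(b) $f\in C^2(\mathbb R^n)$, and for some $\nu\in(0,1]$ and $H_\nu>0$,
$$\|\nabla^2f(x)-\nabla^2f(y)\|\le H_\nu\|x-y\|^\nu\qquad\forall x,y\in\mathbb R^n.$$

Under (b), the quadratic Taylor model at displacement $s$ has value error at most $H_\nu\|s\|^{2+\nu}/2$ and gradient error at most $H_\nu\|s\|^{1+\nu}$. We define
$$\chi=\frac{H_\nu\delta^\nu}{\epsilon_H},\qquad \mathcal N(\epsilon)=\Delta H_\nu^{1/(1+\nu)}\epsilon^{-(2+\nu)/(1+\nu)},$$
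so that
$$\mathcal N(\epsilon_H\delta)=\frac{\Delta}{\epsilon_H\delta^2}\,\chi^{1/(1+\nu)}.\tag{4}$$
If $\chi\le1$, then (3) implies $\nabla^2f(x)\succeq-2\epsilon_HI$, which is the setting of (2). We therefore consider $\chi\ge1$.

We use two classical results. The first is the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\langle e^A,e^B\rangle$ for symmetric matrices [2].

The second concerns the operator $\mathcal T_\rho\phi(g)=\mathbb E_{g'}\phi(\rho g+\sqrt{1-\rho^2}\,g')$, where $g,g'$ are independent standard Gaussian vectors. It multiplies the Hermite component of degree $k$ by $\rho^k$. Nelson's hypercontractive inequality [14] states that
$$\|\mathcal T_\rho\phi\|_q\le\|\phi\|_p\quad\text{if }1<p\le q\text{ and }\rho^2\le\frac{p-1}{q-1}.\tag{5}$$
In particular, a polynomial $Q$ of degree at most two in a Gaussian vector satisfies $\|Q\|_4\le3\|Q\|_2$. Hölder's inequality then gives $\|Q\|_2\le9\|Q\|_1$.

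## 3 A multiscale search procedure

Let $W\sim N(0,\Sigma)$ with $\operatorname{tr}\Sigma=1$, and let $G:\mathbb R^n\to[-1,1]$ be Borel. If $G$ is smooth and $\mathbb EG(W)>G(0)$, then $\langle\Sigma,\nabla^2G\rangle$ is positive somewhere. In this section we make this fact constructive.

Fix integers $d\ge1$ and $R\ge3$. Call a point $y$ *benign* if some polynomial $q$ of degree at most two satisfies $q(0)=0$, $\mathbb Eq(W)\le0$, and
$$G(y+w)\le G(y)+q(w)+R^{-d-2}\qquad\text{whenever }\|w\|\le R^{1-d/4}.\tag{6}$$
The procedure uses the parameters
$$K=R^{2^{-d-4}},\quad L=(d+1)2^{d+4},\quad M=\lceil\ln^2R\rceil,\quad \sigma_0=K^{-2},\quad\sigma_k=\sigma_{k-1}^2K^{-5}.$$
After $k$ rounds it holds a function of the form
$$u(w)=\frac1a\sum_{l=1}^{2^k}\big[G(y_l+\varsigma_l\lambda w)-G(y_l)\big],\qquad a,\lambda>0,\quad\varsigma_l\in\{-1,1\}.\tag{7}$$
Both updates below preserve this form. All samples are drawn independently.

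**Algorithm 1 (multiscale search).** Set $u=(G-G(0))/2$. For $k=1,\dots,d$, perform the following two steps.

1. *Zoom.* Draw $R^2$ points $y=\sqrt{j/R}\,W$, each with $j$ uniform on $\{0,\dots,R-1\}$. For each $y$ and each power of two $A\in[1/R,R]$, form $u'(w)=D_u(y,w/\sqrt R)/A$. Estimate each of
$$\mathbb E\operatorname{cl}(u'(W))\qquad\text{and}\qquad\mathbb P\big(u'(M^{i/2}W)\le-K^{i-1}/2\big),\quad1\le i\le L,$$
from $R^3$ samples. Replace $u$ by a $u'$ whose first estimate is at least $2\sigma_k$ and whose other estimates are at most $K^{-3}/2$. Quit if there is none.

2. *Recenter.* Set $x=0$ and $\tau=0$. For $i=0,\dots,L$:
   - Put $s=M^i-\tau$. For each $j=1,\dots,2R$, draw $R^5$ points $x+\sqrt{sj/R}\,W$.
   - If $u<-K^i$ at one of them, move $x$ there and add the corresponding $sj/R$ to $\tau$.
   - Otherwise replace $u$ by $w\mapsto[u(x+\sqrt s\,w)-u(x)]/K^i$ and end this step.

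Finally, evaluate $G$ at the points $y_l$ in (7).

The next theorem is proved in Section 6.1.

**Theorem 1.** *For every $d\ge1$ there is $R_0(d)$, independent of $n$, $\Sigma$ and $G$, such that the following hold for $R\ge R_0(d)$.*

*(i) Algorithm 1 evaluates $G$ at most $R^7$ times.*

*(ii) If $\mathbb EG(W)\ge G(0)+1/4$, then with probability at least $1/2$ it evaluates $G$ at a point that is not benign.*

**Remark 1.** The resolution in (6) improves with $d$, while the exponent $7$ stays fixed. The threshold $R_0(d)$ is determined by explicit inequalities in the proof. We take it increasing in $d$, and large enough that $R\ge R_0(d)$ implies $(d+2)\log_2R+4\le R$.

## 4 A parameter-free method for problem (1)

In this section we turn Algorithm 1 into a method for (3). Fix $\kappa\in(0,1]$ and $T_0\ge8$ with $T_0^{\kappa/8}\ge R_0(1)$.

The main subroutine receives a function $\psi$, a point $x$, a matrix $\Sigma\succeq0$ of trace one, and a number $T\ge T_0$. It seeks a point $y$ satisfying one of
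$$\psi(y)\le\psi(x)-\tfrac12,\tag{D}$$
$$\psi(y)\le\psi(x)+1\quad\text{and}\quad\big\langle\Sigma,e^{-\nabla^2\psi(y)}\big\rangle\le1+\tfrac1{4T}.\tag{C}$$
It does so by running Algorithm 1 on a truncated local Moreau envelope of $\psi$.

**Algorithm 2 (probe).** Put $R=\lceil T^{\kappa/8}\rceil$. Let $d$ be the largest integer with $R_0(d)\le R$, and put $J=\lceil(d+2)\log_2R\rceil$.

Evaluate the function $G$ below at one sample from $N(0,\Sigma)$, and then run Algorithm 1 on $G$. As soon as any oracle call is made at a point $y$ satisfying (D) or (C), halt and return $y$.

To evaluate $G(w)$, query $z=x+Tw$, let $\widehat\psi(s)$ be the quadratic Taylor model of $\psi(z+s)-\psi(x)$, and proceed as follows.

1. Query $z+s^*$, where $s^*$ minimizes $\widehat\psi$ on $\|s\|\le10$.
2. Let $s_0$ minimize $\widehat\psi(s)+\|s\|^2/2$ on $\|s\|\le4$. If the minimum is at least $2$, or if $I+\nabla^2\psi(z)$ is singular, set $G(w)=1$.
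3. Otherwise compute
$$s_{j+1}=s_j-(I+\nabla^2\psi(z))^{-1}\big(\nabla\psi(z+s_j)+s_j\big),\qquad0\le j<J.$$
Query $z+s_J$ and set
$$G(w)=\operatorname{cl}\big(\psi(z+s_J)-\psi(x)+\|s_J\|^2/2+T\|w\|^2/16\big).$$

The full method alternates regularized trust-region steps, as in [4], with sequences of probes.

**Algorithm 3.** Given $x^0,\epsilon_g,\epsilon_H,\delta,\kappa$, set $\bar x=x^0$, $r=\delta$ and $\epsilon=\min\{\epsilon_g,\epsilon_H\delta\}$.

*Step 1.* While $\|\nabla f(\bar x)\|>\epsilon$, let $s$ minimize
$$\nabla f(\bar x)^Ts+\tfrac12s^T\nabla^2f(\bar x)s+\tfrac{\epsilon}{4r}\|s\|^2\qquad\text{on }\|s\|\le r.$$
Move $\bar x$ to $\bar x+s$ if $f(\bar x+s)\le f(\bar x)-\epsilon r/8$, or if both $f(\bar x+s)\le f(\bar x)$ and $\|\nabla f(\bar x+s)\|\le\epsilon$. Otherwise halve $r$.

*Step 2.* For $T=T_0,2T_0,4T_0,\dots$, define
$$\psi(y)=\frac{T}{\epsilon_H\delta^2}\Big[f\Big(\bar x+\frac\delta Ty\Big)-f(\bar x)\Big]+\frac{\|y\|^2}{4T}.\tag{8}$$
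Set $x=0$, $S=0$ and $N=\lceil4T\ln n\rceil$, and start an empty list. Call Algorithm 2 up to $160N$ times, each time with the current $x$ and $\Sigma=e^{-S}/\operatorname{tr}e^{-S}$. Whenever it returns a point $y$, put $\bar y=\bar x+\delta y/T$ and apply the first applicable rule.

- (a) If $f(\bar y)\le f(\bar x)-\epsilon_H\delta^2/8$, set $\bar x=\bar y$ and go to Step 1.
- (b) If $y$ satisfies (D), set $x=y$.
- (c) Otherwise append $\bar y$ to the list and add $\nabla^2\psi(y)$ to $S$. If the list has $N$ entries, output $\bar x$ and the list, and terminate.

The next theorem is proved in Section 6.2.

**Theorem 2.** *Suppose that Assumption 1 holds, $\chi\ge1$ and $\Delta\ge\epsilon_H\delta^2$.*

*(i) **(correctness)** Algorithm 3 terminates almost surely. Its output $\bar x,\bar y_1,\dots,\bar y_N$ satisfies*
$$\|\nabla f(\bar x)\|\le\epsilon_g,\qquad\max_l\|\bar y_l-\bar x\|\le\delta,\qquad\frac1N\sum_{l=1}^N\nabla^2f(\bar y_l)\succeq-\epsilon_HI.\tag{9}$$
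*In particular, $\bar x$ is an $(\epsilon_g,\epsilon_H,\delta)$-SOSP.*

*(ii) **(oracle complexity)** The expected number of oracle calls is at most*
$$C_{\nu,\kappa}\big(\mathcal N(\epsilon_g)+\mathcal N(\epsilon_H\delta)\,\chi^\kappa\ln n\big),$$
*where $C_{\nu,\kappa}$ depends only on $\nu$ and $\kappa$.*

**Remark 2.** (i) At $\chi=1$ this recovers (2) up to $\ln n$. For fixed $\delta$, the dependence on $\epsilon_H$ is $\epsilon_H^{-3/2-\kappa}$ when $\nu=1$ and $\epsilon_H^{-9/5-\kappa}$ when $\nu=1/4$. The corresponding terms in (2) are $\epsilon_H^{-3}$ and $\epsilon_H^{-9}$.

(ii) The constant $C_{\nu,\kappa}$ is very large, and we make no claim of practical efficiency. Unlike [11], we assume Hölder continuity on all of $\mathbb R^n$ and do not count Hessian-vector products.

## 5 A lower complexity bound for problem (1)

We now show that the exponents in Theorem 2 cannot be improved, even when only (3) is required and no list as in (9) is produced. The proof is in Section 6.3.

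**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose that $\chi\ge C$, that $\Delta\ge C\epsilon_H\delta^2$, and that $n$ exceeds a fixed polynomial in $\chi$, $\Delta/(\epsilon_H\delta^2)$ and $\epsilon_g/(\epsilon_H\delta)$. Consider any randomized algorithm making at most $\mathcal N(\epsilon_H\delta)/C$ queries, each of which may return derivatives of all orders. Then there is $f\in C^\infty(\mathbb R^n)$, with compact level sets and satisfying Assumption 1 at $x^0=0$, on which the algorithm outputs an $(\epsilon_g,\epsilon_H,\delta)$-SOSP with probability at most $1/10$.*

**Remark 3.** (i) The term $\mathcal N(\epsilon_g)$ is also necessary. Carmon et al. [3] construct, for each $t$, a random function in dimension polynomial in $t$ with gap $\mathcal O(t)$ and with second and third derivatives bounded by absolute constants. Any randomized algorithm needs $\Omega(t)$ queries to reach gradient norm $1/2$ on it. Its Hessian has bounded $\nu$-Hölder modulus, so rescaling gives $\Omega(\mathcal N(\epsilon_g))$.

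(ii) A pointwise second-order stationary point satisfies (3) for every $\delta$. Taking $\chi=C$ therefore shows that the exponent $(2+\nu)/\nu$ in (2) is unavoidable for the pointwise notion.

## 6 Proof of the main results

### 6.1 Proof of the main result in Section 3

The first lemma shows that a violation of the mean value inequality is visible at a much finer scale, where it is only polylogarithmically smaller relative to the local fluctuations. Its proof uses the optimal stopping envelope of Snell [18], in the way contact sets are used in the Alexandrov–Bakelman–Pucci estimate. It applies (5) as in the level-$k$ inequalities [16].

**Lemma 1.** *Let $v:\mathbb R^n\to[-1,1]$ be Borel with $\mathbb Ev(W)\ge v(0)+\sigma$ for some $\sigma>0$, and put $\ell=\ln R$. Draw $y$ as in the zoom step. With probability at least $\sigma/(4R)$, we have $v(y)<1$, and there is $b\in[1/R,7\ell^2]$ such that*
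$$\mathbb E\big[D_v(y,\sqrt{m/R}\,W)_-\big]\le11mb\qquad\text{for all integers }m\ge1,\tag{10}$$
$$\mathbb E\min\big\{D_v(y,W/\sqrt R),A\big\}\ge\frac{\sigma b}{8\ell^2}-\frac{196b^2}{A}\qquad\text{for all }A>0.\tag{11}$$
*The expectations are taken with $y$ fixed.*

*Proof.* Write $P\phi(y)=\mathbb E\phi(y+W/\sqrt R)$ and $Y_j=\sqrt{j/R}\,W$. Define $V_R=v$, $h_R=1-v$, and
$$V_j=\min\{v,PV_{j+1}\},\qquad h_j=PV_{j+1}-V_j\qquad(0\le j<R).$$
Then $-1\le V_j\le v$, $0\le h_j\le2$, and
$$V_j=1-\sum_{i=0}^{R-j}P^ih_{j+i}.\tag{12}$$
Telescoping gives
$$\sum_{j<R}\mathbb Eh_j(Y_j)=\mathbb Ev(W)-V_0(0)\ge\sigma,\qquad\sum_{j\le R}\mathbb Eh_j(Y_j)=1-V_0(0)\le2.\tag{13}$$

For $j<R$ let
$$b_j(y)=\frac1{R-j}+\sum_{i=1}^{R-j}\frac\ell i\Big(P^ih_{j+i}(y)+\frac1R\Big)\in[1/R,7\ell^2].$$
Since $\mathbb EP^ih_{j+i}(Y_j)=\mathbb Eh_{j+i}(Y_{j+i})$, relation (13) implies
$$\sum_{j<R}\mathbb Eb_j(Y_j)\le(1+\ell)(1+3\ell)\le8\ell^2.$$

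Put $\beta=\sigma/(16\ell^2)$. The pairs $(j,y)$ with $h_j(y)<\beta b_j(y)$ contribute at most $\sigma/2$ to the first sum in (13). As $h_j\le2$, the random pair $(j,y)$ satisfies $h_j(y)\ge\beta b_j(y)$ with probability at least $\sigma/(4R)$. Fix such a pair and put $b=b_j(y)$. Since $h_j(y)>0$, we have
$$v(y)=V_j(y)<PV_{j+1}(y)\le1.$$

If $m>R-j$, then (10) follows from $|D_v|\le4$ and $mb\ge1$. Suppose now that $m\le R-j$, and put $w=\sqrt{m/R}\,W$. Using $v\ge V_{j+m}$, $v(y)=V_j(y)$ and (12), we obtain
$$D_v(y,w)\ge2\sum_{i=0}^{m-1}P^ih_{j+i}(y)-\sum_{i=m}^{R-j}Z_i\ \ge\ X:=2\beta b-\sum_{i=m}^{R-j}Z_i,\tag{14}$$
where
$$Z_i=P^{i-m}h_{j+i}(y+w)+P^{i-m}h_{j+i}(y-w)-2\mu_i,\qquad\mu_i=P^ih_{j+i}(y).$$
These variables satisfy $\mathbb EZ_i=0$, $\|Z_i\|_1\le4\mu_i$ and $-Z_i\le2\mu_i$.

For $i\ge m\ell$ there is a better bound. Write $W=\Sigma^{1/2}g$, $\phi(g)=h_{j+i}(y+\sqrt{i/R}\,\Sigma^{1/2}g)$ and $\rho^2=m/i$. Then
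$$Z_i=\mathcal T_\rho\phi(g)+\mathcal T_\rho\phi(-g)-2\mathbb E\phi,$$
which has no Hermite component of degree $0$ or $1$. With $\rho_0^2=1/\ell\ge\rho^2$, inequality (5) gives
$$\|Z_i\|_2\le2(\rho/\rho_0)^2\|\mathcal T_{\rho_0}\phi\|_2\le\frac{2m\ell}i\|\phi\|_{1+1/\ell}.$$
Since $0\le\phi\le2$ and $R^{1/(\ell+1)}\le e$, we have
$$\|\phi\|_{1+1/\ell}\le2(\mu_i+1/R)^{\ell/(\ell+1)}\le2e(\mu_i+1/R).$$
Hence
$$\|Z_i\|_2\le11\,\frac{m\ell}i\Big(\mu_i+\frac1R\Big)\qquad(i\ge m\ell).\tag{15}$$
For $i<m\ell$ we use $\|Z_i\|_1\le4(m\ell/i)\mu_i$. Summing these bounds in (14) proves (10).

Finally take $m=1$. Use $-Z_i\le2(\ell/i)\mu_i$ for $i<\ell$, and (15) for the remaining $i$. This gives $\|X_+\|_2\le(2\beta+2+11)b\le14b$. Now (11) follows from $\mathbb EX=2\beta b$ and $\min\{X,A\}\ge X-X_+^2/A$. ∎

In the rest of this subsection, $d$ is fixed and $R$ is sufficiently large. All $o(1)$ terms refer to $R\to\infty$ and are uniform in $n,\Sigma,G$. Since $\sigma_k=K^{5-7\cdot2^k}$, we may use
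$$R^{-1/2}\le\sigma_k\le K^{-2}\quad(k\le d),\qquad K^4\le R^{1/8},\qquad M^L\le R^{1/2},\qquad M=o(K).$$
Call $u$ *$\sigma$-regular* if $u(0)=0$,
$$\mathbb E\operatorname{cl}(u(W))\ge\sigma,\qquad\text{and}\qquad\mathbb P\big(u(\sqrt{j/R}\,W)<-1\big)\le R^{-4}\quad(1\le j\le2R).\tag{16}$$
The next two lemmas show that a round of Algorithm 1 preserves regularity.

**Lemma 2.** *If $u$ is $\sigma_{k-1}$-regular, then with probability $1-o(1)$ the $k$th zoom step selects a function $u'$ with*
$$\mathbb E\operatorname{cl}(u'(W))\ge\sigma_k,\qquad\mathbb P\big(u'(M^{i/2}W)\le-K^{i-1}/2\big)\le K^{-3}\quad(1\le i\le L).\tag{17}$$

*Proof.* Put $\sigma=\sigma_{k-1}$ and $v=\operatorname{cl}\circ\,u$. By (16) and Markov's inequality, a sampled $y$ satisfies
$$\mathbb P\big(u(y+\sqrt{M^i/R}\,W)<-1\big)\le1/R\qquad(0\le i\le L)\tag{18}$$
except with probability $(L+1)R^{-3}$. It therefore satisfies both (18) and the conclusion of Lemma 1 with probability at least $\sigma/(8R)\ge R^{-3/2}/8$. With probability $1-o(1)$, one of the $R^2$ samples does so. Fix that sample.

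Since $v(y)<1$, we have $u(y)\le v(y)$. Also $u\ge v$ wherever $u\ge-1$. Thus, for each $0\le i\le L$,
$$D_u(y,\sqrt{M^i/R}\,W)\ge D_v(y,\sqrt{M^i/R}\,W)$$
outside an event of probability $2/R$.

Choose a power of two $A\in[bK^4/\sigma,\,2bK^4/\sigma]$. This interval lies in $[1/R,R]$. By (11) and (10), the corresponding $u'$ satisfies
$$\mathbb E\operatorname{cl}(u'(W))\ge\frac bA\Big(\frac\sigma{8\ell^2}-\frac{196\sigma}{K^4}\Big)-\frac4R\ge\frac{\sigma^2}{32\ell^2K^4}-\frac4R\ge3\sigma_k$$
and
$$\mathbb P\big(u'(M^{i/2}W)\le-K^{i-1}/2\big)\le22\Big(\frac MK\Big)^iK^{-3}+\frac2R\le\frac{K^{-3}}3.$$
By Hoeffding's inequality, all estimates in the step are accurate to $1/R$ with probability $1-o(1)$. In that event this $u'$ passes the test, and every function that passes satisfies (17). ∎

**Lemma 3.** *Suppose that $u(0)=0$, $u\ge-K^L$, and $u$ satisfies (17). With probability $1-o(1)$, the recentering step produces a $\sigma_k$-regular function.*

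*Proof.* Since $u\ge-K^L$, the step ends at some index $i\le L$. Call its result $\tilde u$.

An event of probability greater than $R^{-4}$ is missed by $R^5$ fresh samples with probability at most $e^{-R}$. Moreover $u(x)\le0$, so $\tilde u(w)<-1$ implies $u(x+\sqrt s\,w)<-K^i$. Hence $\tilde u$ satisfies the second condition in (16) with probability $1-o(1)$. If $i=0$, then $\tilde u=u$, and the first condition holds by (17).

To treat $i\ge1$, draw all Gaussian vectors for this step in advance. At index $i$, the point $x$ is one of at most $(2R^6)^i$ candidates, indexed by the earlier choices of samples. Each fixed candidate has law $N(0,\tau\Sigma)$ for a deterministic $\tau\le2M^{i-1}$. For such a candidate consider
$$p(x)=\mathbb P\big(u(x+\sqrt{M^i-\tau}\,W)\le-K^{i-1}/2\ \big|\ x\big).$$
This variable has the law of $\mathcal T_\rho\phi$, where $\rho^2=\tau/M^i\le2/M$ and $\phi$ is an indicator of mean at most $K^{-3}$, by (17). Thus (5) gives $\|p(x)\|_{M/2}\le K^{-3/2}$, and so
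$$\mathbb P\big(p(x)>2K^{-3/2}\big)\le2^{-M/2}.$$
Since $L(2R^6)^L2^{-M/2}=o(1)$, with probability $1-o(1)$ every candidate satisfies $p(x)\le2K^{-3/2}$.

At index $i\ge1$ we have $u(x)<-K^{i-1}$. Therefore $\tilde u(W)\ge1/(2K)$ with probability at least $1-2K^{-3/2}$. It follows that
$$\mathbb E\operatorname{cl}(\tilde u(W))\ge\frac1{2K}-4K^{-3/2}\ge\sigma_k.\qquad∎$$

*Proof of Theorem 1.* (i) The algorithm makes $\mathcal O_d(R^6)$ evaluations of functions of the form (7). Each takes at most $2^{d+1}$ values of $G$.

(ii) The initial $u$ is $\sigma_0$-regular. A zoom step multiplies $a$ by at least $1/R$ and multiplies $\lambda$ by $R^{-1/2}$. A recentering step does not decrease $a$, and multiplies $\lambda$ by at most $M^{L/2}\le R^{1/4}$. Thus $a\ge2R^{-d}$ and $|u|\le(2R)^d\le R^{d+1}=K^L$ throughout. By Lemmas 2 and 3, with probability at least $1/2$ the final $u$ is $\sigma_d$-regular and has $\lambda\le R^{-d/4}$.

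Suppose that, in this event, every $y_l$ is benign, with polynomial $q_l$. Put
$$Q=\frac1a\sum_lq_l(\varsigma_l\lambda W).$$
Since $\mathbb Eq_l(\varsigma_l\lambda W)=\lambda^2\mathbb Eq_l(W)$, we have $\mathbb EQ\le0$. The event $\mathcal E=\{\|W\|>R\}\cup\{u(W)<-1\}$ has probability at most $2R^{-2}$. Outside it, (6) gives
$$-1\le u(W)\le Q+2^dR^{-d-2}/a\le Q+1/R.$$
Consequently
$$\frac{\|Q\|_2}{18}\le\frac{\|Q\|_1}2\le\mathbb EQ_-\le2+\frac{\sqrt2}R\|Q\|_2,$$
so $\|Q\|_2\le72$. Then
$$\mathbb E\operatorname{cl}(u(W))\le\mathbb EQ+\mathbb E\big[|Q|\mathbf 1_{\mathcal E}\big]+\frac1R+\mathbb P(\mathcal E)\le\frac{105}R.$$
This contradicts $\sigma_d\ge R^{-1/2}$. ∎

### 6.2 Proof of the main result in Section 4

We first analyze a single probe.

**Lemma 4.** *Algorithm 2 always makes $\mathcal O(T^\kappa)$ oracle calls. There is $T_1=T_1(\nu,\kappa)$ such that, if $T\ge T_1$ and $\nabla^2\psi$ has $\nu$-Hölder modulus at most $10^{-4}$, it returns a point with probability at least $1/8$.*

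*Proof.* There are at most $R^7+1$ evaluations of $G$, each using at most $J+3\le R$ calls. This proves the first claim.

For the second, assume without loss of generality that $\psi(x)=0$. Call $w$ *halting* if its evaluation meets (D) or (C). For the analysis, set $G(w)=-1$ at halting points. Define
$$F(w)=\min_{\|s\|\le4}\Big\{\psi(x+Tw+s)+\frac{\|s\|^2}2\Big\}+\frac{T\|w\|^2}{16}.$$

*Accuracy of the evaluation.* Let $w$ be non-halting. On $\|s\|\le10$, the model $\widehat\psi$ has value, gradient and Hessian errors at most $0.1$. Since $z+s^*$ violates (D),
$$\widehat\psi(s)>-0.6\quad\text{and}\quad\psi(z+s)>-0.7\qquad(\|s\|\le10).\tag{19}$$
We claim that
$$\min\{1,F(w)\}\le G(w)\le F(w)+R^{-d-2}.\tag{20}$$
If the minimum in item 2 is at least $2$, then $F(w)\ge1.9$ and $G(w)=1$, so (20) holds.

Otherwise (19) gives $\|s_0\|<3$. For every unit vector $\xi$,
$$49\,\xi^T\nabla^2\psi(z)\xi=\widehat\psi(s_0+7\xi)+\widehat\psi(s_0-7\xi)-2\widehat\psi(s_0)\ge-5.2.$$
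Put $\Psi(s)=\psi(z+s)+\|s\|^2/2$. Then $I+\nabla^2\psi(z)\succeq\frac34I$, and $\nabla^2\Psi\succeq\frac34I$ on $\|s\|\le10$.

Since $s_0$ is an interior minimizer of the model, $\|\nabla\Psi(s_0)\|\le0.1$. By induction, step $j$ in item 3 has length at most $\frac43\|\nabla\Psi(s_j)\|$ and multiplies the gradient norm by at most $0.1\cdot\frac43<\frac12$. All iterates therefore satisfy $\|s_j\|\le3.3$. Strong convexity yields
$$\Psi(s_J)-\min_{\|s\|\le4}\Psi(s)\le4^{-J}\le R^{-d-2},$$
which proves (20).

*Non-halting points are benign.* If $G(w)=1$, take $q=0$ in (6). Otherwise item 3 was used, and $y=z+s_J$ has $\psi(y)<1$. Put $H=\nabla^2\psi(y)$ and $B=(I+H)^{-1}$. Then $e^{-H}\preceq B\preceq\frac43I$. Since $y$ violates (C),
$$\langle\Sigma,B\rangle>1+\frac1{4T}.\tag{21}$$

Let $\omega=TR^{1-d/4}$. Because $R\ge T^{\kappa/8}$ and $d\to\infty$ as $T\to\infty$, we can choose $T_1$ so that $\omega^\nu\le1/(16T)$ for all $T\ge T_1$.

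For $\|h\|\le R^{1-d/4}$, the vector $s=s_J+T(B-I)h$ has norm at most $4$ and satisfies $x+T(w+h)+s=y+TBh$. Substitute it into the definition of $F(w+h)$ and expand $\psi$ at $y$. The Taylor remainder is at most $\omega^\nu T^2\|h\|^2\le T\|h\|^2/16$. Using $BHB+(B-I)^2=I-B$, we obtain
$$F(w+h)\le G(w)+q(h),\qquad q(h)=c^Th+\frac{T^2}2h^T(I-B)h+\frac T8\|h\|^2,$$
for a vector $c$ independent of $h$. By (21), $\mathbb Eq(W)\le0$.

If $w+h$ is non-halting, (20) gives $G(w+h)\le F(w+h)+R^{-d-2}$. If it is halting, then $G(w+h)=-1\le F(w+h)$ by (19). Thus $w$ is benign.

*Success probability.* If a sample $W$ is halting with probability at least $1/8$, the first evaluation suffices. Suppose not. Since $\operatorname{tr}\Sigma=1$, for every $\tau>0$,
$$\mathbb P(\|W\|^2\le\tau)\le e\,\mathbb Ee^{-\|W\|^2/\tau}=e\det(I+2\Sigma/\tau)^{-1/2}\le e(1+2/\tau)^{-1/2}.$$
After increasing $T_1$, this is at most $1/8$ for $\tau=28/T$. By (19) and (20), $G(w)=1$ at every non-halting $w$ with $\|w\|^2>28/T$. Hence $G(W)=1$ with probability at least $3/4$, and $\mathbb EG(W)\ge1/2$.

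Also $F(0)\le0$, so $G(0)\le1/4$. By Theorem 1, with probability at least $1/2$ the search reaches a point that is not benign. Every such point is halting. ∎

*Proof of Theorem 2.* We verify (9) and then count oracle calls.

*Correctness.* The gradient condition holds on leaving Step 1. In Step 2 we always have $\psi(x)\le0$. If rule (a) does not apply to a returned $y$, then (8) gives
$$\psi(y)>-\frac T8+\frac{\|y\|^2}{4T}.\tag{22}$$
Under rule (c) we have $\psi(y)\le1$, so $\|y\|^2\le4T+T^2/2\le T^2$. Thus every listed point is within distance $\delta$ of $\bar x$.

By the Golden–Thompson inequality and (C), each use of rule (c) multiplies $\operatorname{tr}e^{-S}$ by at most $1+1/(4T)$. At termination, therefore,
$$\lambda_{\min}(S)\ge-\ln n-\frac N{4T}\ge-\frac N{2T}.$$
Since $S=T^{-1}\sum_l\big(\nabla^2f(\bar y_l)/\epsilon_H+I/2\big)$, this proves (9).

*Cost of Step 2.* The Hessian of (8) has Hölder modulus at most $\chi T^{-1-\nu}$. Lemma 4 thus applies to all $T\ge T_*$, where $T_*=\mathcal O_{\nu,\kappa}(\chi^{1/(1+\nu)})$ is one of the values tried.

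By (22), rule (b) is used fewer than $T/4$ times for a given $T$. Hence $2N$ successful probes suffice to trigger rule (a) or termination. For $T\ge T_*$ this takes at most $16N$ probes in expectation, so the budget of $160N$ is exhausted with conditional probability at most $1/10$.

Each value of $T$ costs $\mathcal O(T^{1+\kappa}\ln n)$ calls, and $2^{1+\kappa}/10<1$. Summing a geometric series, each visit to Step 2 has conditional expected cost $\mathcal O(T_*^{1+\kappa}\ln n)$. There are at most $1+8\Delta/(\epsilon_H\delta^2)$ visits. By (4), their total expected cost is $\mathcal O_{\nu,\kappa}(\mathcal N(\epsilon_H\delta)\chi^\kappa\ln n)$.

*Cost of Step 1.* Put $r_*=(\epsilon/(4H_\nu))^{1/(1+\nu)}$, and note that $r_*\le\delta$ because $\chi\ge1$. If $r\le r_*$, then
$$f(\bar x+s)-f(\bar x)\le-\frac\epsilon{4r}\|s\|^2+\frac{H_\nu r^\nu}2\|s\|^2\le-\frac\epsilon{8r}\|s\|^2.$$
The step is therefore accepted if $\|s\|=r$. If $\|s\|<r$, the optimality condition for $s$ gives $\|\nabla f(\bar x+s)\|\le\epsilon/2+H_\nu r^{1+\nu}\le\epsilon$, and it is accepted as well. Hence $r\ge r_*/2$ throughout.

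At most $16\Delta/(\epsilon r_*)$ steps pass the decrease test, and at most one other step is accepted per visit. There are $\mathcal O(\delta/r_*)$ halvings. Since $\Delta\ge\epsilon\delta$, the total is
$$\mathcal O\big(\Delta/(\epsilon r_*)\big)=\mathcal O\big(\mathcal N(\epsilon_g)+\mathcal N(\epsilon_H\delta)\big).$$
This proves (ii), and almost sure termination follows. ∎

### 6.3 Proof of the main result in Section 5

We use a randomly rotated chain, as in [3], with two changes. Each link is a high-dimensional block, so a query can discover the block without discovering a distinguished vector inside it. We also add terms that vanish near all likely queries and keep the curvature negative along a combination of those vectors. Symbols introduced here are local to this subsection, and $C_0,C_1,\dots$ are absolute constants.

Fix smooth nondecreasing functions $a,b:[0,\infty)\to[0,2]$ such that:

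- $a=0$ on $[0,\frac12]$ and $a=1$ on $[1,\infty)$;
- $b(s)=s$ on $[0,1]$ and $b$ is constant on $[2,\infty)$.

The variable $x$ consists of blocks $x_{k,i}\in\mathbb R^p$, with stages $1\le k\le K$ and positions $1\le i\le m$. Write $x_{k,i}=(t_{k,i},x'_{k,i})\in\mathbb R\times\mathbb R^{p-1}$ and $t_k=(t_{k,1},\dots,t_{k,m})$. Put $z_0=1$ and
$$z_k=\frac1{\sqrt m}\sum_{i=1}^mt_{k,i},\qquad\pi(t)=(1-a(\|t\|^2))t,$$
$$s_{k,0}=z_{k-1}^2,\qquad s_{k,i}=\|x'_{k,i}\|^2+\pi_i(t_k)^2.$$
Let $\xi_k=\nabla z_k$, which is a unit vector. For a small constant $\zeta\in(0,\frac14]$, define $\Phi=\Phi_1+\Phi_2+\Phi_3$, where
$$\Phi_1=\sum_{k=1}^K\Big[\sum_{i=1}^ma(s_{k,i-1})b(s_{k,i})+\frac1ma(s_{k,m})b(z_k^2)\Big],$$
$$\Phi_2=C_2\sum_{k=1}^Ka\Big(\frac{\|t_k\|^2-z_k^2}{\zeta^2}\Big)b(z_k^2),\qquad\Phi_3=\sum_{k=1}^Kh(z_k).$$

Here $h$ is smooth and even, satisfies $0\le h\le\mathcal O(m)$, and has its first three derivatives bounded by absolute constants. It vanishes on $[-\zeta/2,\zeta/2]$, and
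$$h''(z)\ge0\ \ (|z|\le\zeta),\qquad h''(z)\ge C_3\ \ (\zeta\le|z|\le2),\qquad h''(z)\ge\frac1m\ \ (2\le|z|\le3m).$$
To obtain $h$, take a smooth even nonnegative function that vanishes on $[-\zeta/2,\zeta/2]$, meets these lower bounds, and has supremum, derivative and integral $\mathcal O(1)$. Integrate it twice from $0$ and multiply by $1-a(z^2/(18m^2))$.

**Lemma 5.** *The constants $\zeta,C_2,C_3$ can be chosen so that the following hold for all $K,m,p$.*

*(i) $0\le\Phi\le\mathcal O(Km)$ and $\|\nabla\Phi\|=\mathcal O(\sqrt{Km})$. The second and third derivatives of $\Phi$ have norm $\mathcal O(1)$.*

*(ii) If $|z_K(x)|\le2m$, there is $k$ such that $\xi_k^T\nabla^2\Phi(y)\xi_k\ge1/m$ whenever $\|y-x\|\le m$.*

*Proof.* (i) First regard $\Phi_1$ as a function of independent variables $(x',\tau,z)$, with $\tau_k$ in place of $\pi(t_k)$. Each summand has bounded derivatives, and each block or variable $z_k$ occurs in at most two summands. This gives the stated bounds in those variables. It also gives $\|\nabla_{\tau_k}\Phi_1\|=\mathcal O(\|\tau_k\|)$.

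The substitution $\tau_k=\pi(t_k)$ acts separately on the stages, has bounded derivatives, and satisfies $\|\tau_k\|\le1$. In the chain rule along a direction $v=(v_1,\dots,v_K)$, the terms of order $j\in\{2,3\}$ that contain $\nabla_{\tau_k}\Phi_1$ therefore sum to $\mathcal O(\sum_k\|v_k\|^j)=\mathcal O(\|v\|^j)$. The other terms are controlled by the bounds already obtained. Finally, $\Phi_2$ and $\Phi_3$ are sums over separate stages of functions with bounded derivatives.

(ii) Let $k\ge1$ be the first index with $|z_k(x)|\le2m$. At any $y$ with $\|y-x\|\le m$, we have $s_{k,0}\ge1$ and $|z_k|\le3m$. We drop the index $k$ and write a dot for differentiation along $\xi_k$. Note that $\dot z=1$, while $\|t\|^2-z^2$ is constant along $\xi_k$. Choose $C_2$ and then $C_3$ so that
$$2C_2\ge1+\sup\|\nabla^2\Phi_1\|,\qquad C_3\ge1+\sup\|\nabla^2(\Phi_1+\Phi_2)\|.$$
The constant $\zeta$ is fixed in Case 1, independently of these two.

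*Case 1: $|z|\le\zeta$ and $\|t\|^2-z^2\le\zeta^2$.* Locally $\pi(t)=t$ and $a(z^2)=0$, so only stage $k$ of $\Phi_1$ varies. For $1\le i\le m$, we have $\dot s_i=2t_i/\sqrt m$ and $\ddot s_i=2/m$.

The terms of $\ddot\Phi_1$ that contain a second derivative of some $s_i$ or of $z^2$ are nonnegative, because $a$ and $b$ are nonnegative and nondecreasing. One of them equals $2/m$, since either $s_m\ge1$ or $s_{i-1}\ge1>s_i$ for some $i$. The remaining terms contain products of two first derivatives. As $|z|\le\|t\|$, their total magnitude is at most $C_1\|t\|^2/m\le2C_1\zeta^2/m$.

Choose $\zeta$ with $2C_1\zeta^2\le1$. Then $\ddot\Phi_1\ge1/m$, while $\ddot\Phi_2\ge0$ and $\ddot\Phi_3\ge0$.

*Case 2: $|z|\le\zeta$ and $\|t\|^2-z^2>\zeta^2$.* Here $\ddot\Phi_2=2C_2$ and $\ddot\Phi_3\ge0$, so $\ddot\Phi\ge1$.

*Case 3: $\zeta<|z|\le2$.* Here $\ddot\Phi_3\ge C_3$, so $\ddot\Phi\ge1$.

*Case 4: $2<|z|\le3m$.* Locally $\pi(t)=0$, and $a(z^2)$ and $b(z^2)$ are constant. Thus $\ddot\Phi=h''(z)\ge1/m$. ∎

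*Proof of Theorem 3.* Let $n\ge2Kmp$, and let $U\in\mathbb R^{n\times Kmp}$ be uniformly random with orthonormal columns. For a sufficiently large $C_4$, put
$$\bar\epsilon=\frac{\epsilon_g}{4\epsilon_H\delta},\qquad\rho=C_4m(Km+\bar\epsilon),$$
$$\bar f(x)=\frac{\|x\|^2}{4m}-\big(1-a(\|x\|^2/\rho^2)\big)\Phi(U^Tx).$$
This function has compact level sets. By Lemma 5(i), its second and third derivatives are bounded by absolute constants. So for some $C_0$, its Hessian has $\nu$-Hölder modulus at most $C_0$, and $\bar f(0)-\inf\bar f\le C_0Km$.

*Points that are not solutions.* If $\|x\|\ge\rho/2$, then $\|\nabla\bar f(x)\|\ge\rho/(4m)-\mathcal O(\sqrt{Km})>\bar\epsilon$. If $\|x\|<\rho/2$, the cutoff equals one on the ball of radius $m$ around $x$. If also $|z_K(U^Tx)|\le2m$, Lemma 5(ii) gives a unit vector $U\xi_k$ along which $\bar f$ has curvature at most $-1/(2m)$ throughout that ball. Hence every $(\bar\epsilon,1/(4m),m)$-SOSP of $\bar f$ satisfies
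$$\|x\|<\rho/2\quad\text{and}\quad|z_K(U^Tx)|>2m.\tag{23}$$

*Information revealed by queries.* Arrange information about $U$ into $K(m+1)$ items, stage by stage. The first $m$ items of stage $k$ are the $p$-dimensional subspaces spanned by its blocks, in order. Its last item consists of the $m$ columns of $U$ that define $t_k$.

After $j$ items, call a coordinate of $U^Tx$ *hidden* if its block has not been revealed, or if it belongs to $t_k$ for a stage whose last item has not been revealed.

Let item $j$ be the $i$th item of stage $k$, where $1\le i\le m+1$. Define $\Phi^{(j)}$ by keeping all terms of stages before $k$, together with the first $i$ summands of stage $k$ in $\Phi_1$. In those summands, replace $s_{k,l}$ by $\|x_{k,l}\|^2$ for $l\ge1$. Let $\bar f_j$ be $\bar f$ with $\Phi^{(j)}$ in place of $\Phi$. It is determined by the first $j$ items.

Suppose that the coordinates of $U^Tx$ hidden after $j-1$ items have norm less than $\zeta/2$. Then near $x$ we have $\pi(t_k)=t_k$, and every omitted term vanishes. So $\bar f=\bar f_j$ near $x$. The same is true if $\|x\|>\rho$.

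Consider an algorithm with at most $Km$ queries, and regard its output as one more query. Simulate it by answering query $j$ with $\bar f_j$. Query $j$ then depends only on the first $j-1$ items and the algorithm's random seed. Conditionally on these:

- each column in an unrevealed block is uniform on the unit sphere of a subspace of dimension at least $n/2$;
- each of the at most $m$ other hidden columns is uniform on the unit sphere of a subspace of dimension $p$.

For a query of norm at most $\rho$, the hidden coordinates therefore have expected squared norm at most $\rho^2(m/p+2Kmp/n)$. By Markov's inequality, the probability that some such query has hidden norm at least $\zeta/2$ is at most
$$K(m+1)\,\frac{4\rho^2}{\zeta^2}\Big(\frac mp+\frac{2Kmp}n\Big).$$
This is at most $1/10$ once $p$, and then $n$, are sufficiently large polynomials in $K,m,\rho$.

Outside that event, the simulated run coincides with the true run. The output is query number at most $K(m+1)$, so $t_K$ is still hidden when it is chosen. The output therefore violates (23). By averaging over $U$, some fixed $U$ gives success probability at most $1/10$.

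*Scaling.* Take
$$m=\Big\lfloor\Big(\frac\chi{4C_0}\Big)^{1/(1+\nu)}\Big\rfloor,\qquad K=\Big\lfloor\frac\Delta{4C_0\epsilon_H\delta^2}\Big\rfloor,\qquad f(x)=\frac{4\epsilon_H\delta^2}m\,\bar f\Big(\frac{mx}\delta\Big).$$
Both integers are positive when $C\ge4C_0$. The Hessian of $f$ has Hölder modulus at most $4C_0\epsilon_Hm^{1+\nu}\delta^{-\nu}\le H_\nu$, and its initial gap is at most $4C_0K\epsilon_H\delta^2\le\Delta$.

A point $x$ is an $(\epsilon_g,\epsilon_H,\delta)$-SOSP of $f$ exactly when $mx/\delta$ is an $(\bar\epsilon,1/(4m),m)$-SOSP of $\bar f$. Finally, (4) gives $Km\ge\mathcal N(\epsilon_H\delta)/C$ for a sufficiently large absolute constant $C$. ∎
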